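\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{A\hspace{-3pt}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Gap}{Gap}

\title{A Dimension-Free, Near-Optimal Guarantee for Interval-Constrained Quantization of Losses with Bounded Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interval-constrained training asks each weight of a network to lie near a quantization level, within a tolerance $\epsilon$ that is annealed to zero. The existing guarantee for this relaxation concerns stationarity and does not bound the loss. We bound the loss for all twice continuously differentiable objectives, convex or not, whose Hessian is dominated by a fixed matrix $H\succeq0$. For binary levels, the worst-case gap to full precision lies between $\frac12(1-\sqrt\epsilon)\Gamma(H)$ and $O(\log(e/\epsilon))$ times this value, where $\Gamma(H)$ is a hereditary semidefinite bound. A randomized polynomial-time algorithm attains the upper bound in expectation. It needs either $H$, or access to the Hessian of the loss when that Hessian is Lipschitz. At any fixed tolerance it is therefore minimax optimal for every $H$, up to a factor independent of the number $d$ of weights. The best previous guarantees of this kind, which round exactly, lose a factor $\log d$. We also show that the factor $\log(e/\epsilon)$ in the comparison with $\Gamma(H)$ is sharp until it saturates at $\log d$.
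\end{abstract}

\section{Introduction}

Quantization replaces the $d$ real weights of a neural network by values from a short list of levels. The basic question is how much loss this costs. For the levels $\pm1$ and a training loss $\ell$, we want to know how far $\min_{\{\pm1\}^d}\ell$ lies above the full-precision value $\min_{[-1,1]^d}\ell$, and how close an efficient algorithm can come.

\citet{LSM} connect these two problems through interval constraints. Their method, \texttt{ASkewSGD}, works on the problems
\begin{equation}\label{eq:P}
\mathcal P_\epsilon:\ \min_{w\in C_\epsilon}\ell(w),\qquad
C_\epsilon=\{w\in[-1,1]^d:\ (1-w_i^2)^2\le\epsilon\ \text{ for all } i\},
\end{equation}
and lowers the tolerance $\epsilon$ from $1$ towards $0$. Their intervals also extend beyond $\pm1$. We use only the part inside the cube, so our outputs are feasible for their problem too. They prove that, at fixed $\epsilon$, the iterates approach the set of KKT points. However, for $\epsilon<1$ the feasible set has $2^d$ components, and each contains a KKT point. This leaves open how much loss the constraints cost, and whether the intervals make it easier to find a good solution.

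We answer both questions for losses with a curvature bound $\nabla^2\ell\preceq H$. Our benchmark is the best guarantee that any method, efficient or not, can offer for the given $H$. For exact quantization, algorithms from discrepancy theory come within a factor $\log d$ of this benchmark \citep{Bansal,Larsen}. They halve the number of unquantized weights $\log d$ times, and each round may cost as much as the benchmark. Stopping every weight at the edge of its interval does not help, because this is exact quantization with rescaled levels. We show that the dimension disappears if the weights that have reached an interval keep moving inside it, to compensate for the remaining ones.

\medskip\noindent\textbf{Contributions}
\begin{itemize}
\item For every $H\succeq0$, we determine the worst-case gap between $\mathcal P_\epsilon$ and full precision up to a factor $O(\log(e/\epsilon))$. It is governed by a semidefinite quantity $\Gamma(H)$, which is the squared hereditary vector discrepancy in the Euclidean norm (Theorem~\ref{th:gap}).
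\item We give a randomized polynomial-time algorithm that attains this bound in expectation, relative to any full-precision starting point. If the Hessian of the loss is Lipschitz and can be evaluated, the algorithm need not know $H$. All weights end in their intervals. For $\epsilon\le1/4$, each is exactly quantized with probability at least $1-\epsilon$ (Theorem~\ref{th:main}).
\item We deduce an annealing schedule that satisfies the bound at every stage (Corollary~\ref{cor:anneal}). We also obtain a constant-factor hereditary guarantee for $\ell_2$ discrepancy when the colors may vary in an interval of fixed width (Corollary~\ref{cor:disc}).
\item We show that the comparison with $\Gamma(H)$ is sharp for all $d$ and $\epsilon$ (Theorem~\ref{th:tree}), and that the single matrix $H$ cannot be replaced by pointwise curvature bounds (Proposition~\ref{pr:pointwise}).
\end{itemize}

These guarantees are for a new algorithm, not for \texttt{ASkewSGD}. Its steps solve semidefinite programs (SDPs) and cost much more than gradient steps. At $\epsilon=0$ we recover the known factor $\log d$ and do not improve it.

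\paragraph{Related works}
We discuss the results that bound the loss of a quantized model, and the techniques that we borrow.

\textbf{Quantization-aware training:} BinaryConnect \citep{BC} and ProxQuant \citep{PQ} train real latent weights and push them towards the levels. \texttt{ASkewSGD} does so with the velocity constraints of \citet{MJ}. \citet{MaXiao} show that critical points of piecewise-affine regularized losses have most coordinates quantized in overparameterized models. Recent analyses of straight-through training prove entry into a low-loss basin \citep{LiMaCui}, or bound the final loss by a reconstruction error \citep{QUASAR}. None of these works compares its bound with the best one available for the given curvature.

\textbf{Rounding a trained network:} GPTQ \citep{GPTQ} rounds the weights in sequence under a quadratic loss, and \citet{QuIP} bound its error through the spectrum of the Hessian. DiscQuant \citep{DiscQuant} uses the random walk of \citet{LM} to round most weights when the gradient covariance has a decaying spectrum. In these analyses a weight does not move again once it is rounded.

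\textbf{Discrepancy:} The link between rounding and hereditary discrepancy is due to \citet{LSV}; see \citet{BN} for a recent account. A hereditary benchmark is needed because discrepancy itself is NP-hard to approximate \citep{CNN}. The closest results to ours are the SDP-guided walk of \citet{Bansal} and the algorithm of \citet{Larsen}. The latter finds signs whose squared $\ell_2$ discrepancy is $O(\log d)$ times the hereditary one. \citet{Franks} shows, using odd ternary blocks, that a logarithm separates Larsen's lower bound from the truth, and our convex example is a simple variant of that idea. Vector, spherical and Gaussian relaxations are compared by \citet{CGRT}. Unlike interval constraints, these do not keep every scalar weight near a level. We are not aware of an earlier dimension-free hereditary guarantee under interval constraints.

\textbf{Techniques:} We take the SDP-guided walk from \citet{Bansal}. \citet{PV} steer such walks by the Hessian of a potential. \citet{NT} use restricted invertibility to bound hereditary vector discrepancy from below, and we use the partition theorem of \citet{MSS} in a similar role. Our main new ingredient is Lemma~\ref{lm:key}, which bounds the cost of a step by the probability that a weight is unavailable for compensation.

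\section{Algorithm derivation}\label{sec:alg}

We first define the benchmark and recall the classical walk. We then modify the walk and state its guarantees. Throughout, $d\ge2$, logarithms are natural, and $K$ is a universal constant that may change between occurrences. We write $H_S$ for the principal submatrix of $H$ on $S\subseteq[d]$, and $\langle A,X\rangle=\tr(AX)$.

\paragraph{The quantization gap}
For $H\succeq0$, let $\mathcal F(H)$ be the set of twice continuously differentiable losses with $\nabla^2\ell(w)\preceq H$ on $[-1,1]^d$. For $\epsilon\in[0,1)$, define
\[
\Gap_\epsilon(H)=\sup_{\ell\in\mathcal F(H)}\Big(\min_{C_\epsilon}\ell-\min_{[-1,1]^d}\ell\Big).
\]
No method can guarantee a smaller loss increase over this class. We compare this quantity with
\begin{equation}\label{eq:Gamma}
\Gamma(H)=\max\{\tr D:\ S\subseteq[d],\ D\text{ diagonal},\ 0\preceq D\preceq H_S\}.
\end{equation}
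The inequality $D\preceq H_S$ certifies that the errors of the weights in $S$ cannot cancel each other. By semidefinite duality,
\[
\Gamma(H)=\max_S\ \min\{\langle H_S,X\rangle:\ X\succeq0,\ X_{ii}=1\text{ for all }i\in S\}.
\]
The definition gives $\max_iH_{ii}\le\Gamma(H)\le\tr H$ and $\Gamma(H_S)\le\Gamma(H)$. The algorithm never computes $\Gamma(H)$.

\paragraph{The SDP-guided walk}
Following \citet{Bansal}, start inside the cube and take small centered random steps. Call a coordinate \emph{free} until it reaches $\pm1$, and \emph{settled} afterwards. Each step uses the cheapest covariance that gives unit variance to the free coordinates and zero variance to the others. The expected loss then grows at rate at most $\Gamma(H)/2$. The last coordinate settles after a time of order $\log d$, so the total cost is $O(\Gamma(H)\log d)$.

\paragraph{Description of the interval walk}
We give the settled coordinates a small variance too. For disjoint sets $F,G\subseteq[d]$ and a speed $s\in(0,1]$, let
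\[
V_s(F,G)=\{X\succeq0:\ X_{ii}=1\text{ on }F,\ \ X_{ii}\le s^2\text{ on }G,\ \ X_{ii}=0\text{ elsewhere}\},
\]
and let $\val_s(A;F,G)$ be the minimum of $\langle A,X\rangle$ over this set. Here $F$ is the set of free coordinates, and $G$ is the set of settled coordinates that are available for compensation. The set $V_s(F,G)$ constrains the covariance of a step, much as the local constraints of \citet{MJ} restrict its velocity.

The walk runs in epochs. In epoch $n$, a settled coordinate is available until its displacement reaches a budget $b_n$. The budgets are summable, so the coordinate never leaves its interval. Algorithm~\ref{alg:walk} is written for the intervals $\pm[1-\delta,1+\delta]$. A rescaling fits them inside those of $C_\epsilon$, and the few coordinates still free at the end are rounded independently (Appendix~\ref{sec:proof-main}).

\begin{algorithm}
\caption{Interval walk}\label{alg:walk}
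\begin{algorithmic}[1]
\REQUIRE loss $f$; start $x\in(-1,1)^d$; width $\delta\in(0,1/3]$; $n_*$ epochs of $m$ steps; accuracy $\tau$
\STATE $F\leftarrow[d]$ and $h\leftarrow\sqrt{6/m}$.
\FOR{$n=1,\dots,n_*$}
\STATE $b_n\leftarrow\delta/(8n^2)$, \ $s_n\leftarrow b_n/\sqrt{12n}$, \ $z\leftarrow0\in\R^d$.
\FOR{$k=1,\dots,m$}
\STATE $G\leftarrow\{i\notin F:\ |z_i|<b_n\}$.
\STATE Find $X\in V_{s_n}(F,G)$ that minimizes $\langle\nabla^2f(x),X\rangle$ up to additive error $\tau$.
\STATE Draw $r$ uniformly from $\{\pm1\}^d$ and set $\xi\leftarrow hX^{1/2}r$.
\STATE $x\leftarrow x+\xi$, and $z_i\leftarrow z_i+\xi_i$ for $i\in G$.
\STATE $F\leftarrow\{i\in F:\ |x_i|<1\}$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

We use two assumptions on the loss. Neither requires convexity.

\begin{assumption}\label{A1}
The loss $\ell$ belongs to $\mathcal F(H)$ for some $H\succeq0$.
\end{assumption}
\begin{assumption}\label{A2}
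For all $w,w'\in[-1,1]^d$, $\|\nabla^2\ell(w)-\nabla^2\ell(w')\|_{\rm op}\le M\|w-w'\|_2$.
\end{assumption}

Set $\Lambda_\epsilon=\log(e\min\{d,1/\epsilon\})$, with $\Lambda_0=\log(ed)$. Thus $\Lambda_\epsilon\le\log(e/\epsilon)$ in every dimension.

\begin{theorem}\label{th:main}
Assume A\ref{A1}--A\ref{A2}, and let $\epsilon\in[0,1)$, $w\in[-1,1]^d$ and $\zeta>0$. There is a randomized algorithm that is given $\epsilon,w,\zeta,M$ and access to $\nabla^2\ell$, but not $H$, and returns $\hat w\in C_\epsilon$ with $\E\hat w=w$ and
\begin{equation}\label{eq:main}
\E\,\ell(\hat w)\le\ell(w)+K(1-\sqrt\epsilon)\,\Lambda_\epsilon\,\Gamma(H)+\zeta .
\end{equation}
If $\epsilon\le1/4$, then also $\Pp(\hat w_i\notin\{\pm1\})\le\epsilon$ for every $i$. The number of steps is polynomial in $d$ and $M/\zeta$. Each step evaluates one Hessian and approximately solves one SDP of order at most $d$.
\end{theorem}

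Running times are in real arithmetic, with the SDPs solved by an interior-point method. The bound holds for every $H$ that satisfies A\ref{A1}, so the algorithm adapts to the best one. The next result shows that the bound is optimal for each $H$ up to the factor $\Lambda_\epsilon$. It does not need A\ref{A2}.

\begin{theorem}\label{th:gap}
For every $H\succeq0$ and $\epsilon\in[0,1)$,
\begin{equation}\label{eq:gap}
\tfrac12(1-\sqrt\epsilon)\,\Gamma(H)\ \le\ \Gap_\epsilon(H)\ \le\ K(1-\sqrt\epsilon)\,\Lambda_\epsilon\,\Gamma(H).
\end{equation}
The lower bound already holds for convex quadratic losses. Given $H$, $\epsilon$ and $w\in[-1,1]^d$, a randomized polynomial-time algorithm that never evaluates the loss returns $\hat w\in C_\epsilon$ with
\[
\E\,\ell(\hat w)\le\ell(w)+K\Lambda_\epsilon\Gap_\epsilon(H)\qquad\text{for all }\ell\in\mathcal F(H).
\]
\end{theorem}

Squaring the tolerance at each stage gives one warm-started path on which the bound holds throughout.

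\begin{corollary}\label{cor:anneal}
Assume A\ref{A1}--A\ref{A2}. Let $\epsilon_n=4^{-2^n}$ for $0\le n\le\bar n$, where $\bar n$ is the first index with $\epsilon_{\bar n}<d^{-2}$. Set $w^{(-1)}=w$, and obtain $w^{(n)}$ from $w^{(n-1)}$ by the algorithm of Theorem~\ref{th:main} with tolerance $\epsilon_n$ and accuracy $\zeta/(\bar n+1)$. Then $w^{(\bar n)}\in\{\pm1\}^d$, and for every $n\le\bar n$,
\[
w^{(n)}\in C_{\epsilon_n},\qquad \E\,\ell(w^{(n)})\le\ell(w)+K\Lambda_{\epsilon_n}\Gamma(H)+\zeta .
\]
\end{corollary}

For a matrix $A$ with $d$ columns, let $\operatorname{herdisc}_2(A)$ be the maximum over $S\subseteq[d]$ of $\min_{x\in\{\pm1\}^S}\|\sum_{i\in S}x_iAe_i\|_2$.

\begin{corollary}\label{cor:disc}
Given $A$ and $\delta\in(0,1/2]$, a randomized polynomial-time algorithm returns $x$ with $1-\delta\le|x_i|\le1$ for all $i$, and
\[
\E\|Ax\|_2^2\le K\log(1/\delta)\,\Gamma(A^\top A)\le K\log(1/\delta)\operatorname{herdisc}_2(A)^2 .
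\]
\end{corollary}

The difficulty in the proof is that a fixed configuration $(F,G)$ may cost as much as $\Gamma(H)$, even when $F$ is very small. We control the average cost instead.

\begin{lemma}\label{lm:key}
Let $H\succeq0$, $s\in(0,1]$ and $p>0$. Let $(F,G)$ be a random pair of disjoint subsets of $[d]$ with $\Pp(i\notin G)\le p$ for every $i$. Then
\[
\E\val_s(H;F,G)\le600\,\frac{p}{s^2}\,\Gamma(H).
\]
\end{lemma}

The lemma allows arbitrary dependence between coordinates. To prove it, we take about $s^2/p$ independent copies of $(F,G)$ and merge their dual SDP solutions into one certificate of the form \eqref{eq:Gamma}. The values of the copies add up, and their sum is at most a constant times $\Gamma(H)$. In epoch $n$ of the walk we have $p=O(e^{-n})$, while $s^{-2}=O(n^5/\delta^2)$. Hence the epochs after the first $O(\log(1/\delta))$ cost $O(\Gamma(H))$ in total. Appendix~\ref{sec:proofs} contains the complete proofs.

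\paragraph{General quantization levels}
Suppose each $w_i$ lies between two adjacent levels $c_i<c_i'$. Let $\varrho_i=(c_i'-c_i)/2$ and $R=\diag(\varrho_i)$. The affine map from $[-1,1]^d$ to this cell replaces $H$ by $RHR$. It turns the constraint $(w_i-c_i)^2(w_i-c_i')^2\le\epsilon$ of \citet{LSM} into $\varrho_i^4(1-x_i^2)^2\le\epsilon$. So, if A\ref{A1}--A\ref{A2} hold on the cell and $0<\epsilon<\varrho^4$ with $\varrho=\max_i\varrho_i$, Theorem~\ref{th:main} gives a feasible point with expected loss at most $\ell(w)+K\log(e\varrho^4/\epsilon)\Gamma(RHR)+\zeta$.

\section{Examples}\label{sec:examples}

The first two examples show that the theorems cannot be strengthened in two natural ways. Their proofs are in Appendix~\ref{sec:proofs-examples}.

\paragraph{Convex example}
Let $L=\lfloor\log_3d\rfloor$ and $d'=3^L$. For $0\le j\le L$, let $\mathcal B_j$ be the partition of $[d']$ into consecutive blocks of size $3^j$. Define $H^\circ\succeq0$ by
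\[
w^\top H^\circ w=\sum_{j=0}^L\frac{3^j}{d'}\sum_{B\in\mathcal B_j}\Big(\sum_{i\in B}w_i\Big)^2,
\]
and let $\ell^\circ(w)=\frac12w^\top H^\circ w$. Its full-precision minimum is $0$.

\begin{theorem}\label{th:tree}
We have $0<\Gamma(H^\circ)\le3$, and for every $\epsilon\in[0,1)$,
\[
\min_{C_\epsilon}\ell^\circ\ge\tfrac1{40}(1-\sqrt\epsilon)\Lambda_\epsilon .
\]
Consequently, the supremum of $\Gap_\epsilon(H)/\Gamma(H)$ over nonzero $H\succeq0$ is of order $(1-\sqrt\epsilon)\Lambda_\epsilon$, uniformly in $d$ and $\epsilon$.
\end{theorem}

This example also separates the methods. Fix $\epsilon=1/4$ and start from $w=0$. The KKT point in the all-positive component has loss of order $d^2$. Independent stochastic rounding has expected loss $\frac12\tr H^\circ$, of order $d$. An algorithm that freezes each weight at the edge of its interval returns a point of $\{\pm1/\sqrt2\}^d$. All block sums are then odd multiples of $1/\sqrt2$, so its loss is at least $(L+1)/4$, of order $\log d$. The interval walk has expected loss $O(1)$.

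\paragraph{Non-convex example}
One might hope to let the matrix in A\ref{A1} depend on $w$. The dimension-free bound then fails, even for existence.

\begin{proposition}\label{pr:pointwise}
There is a loss $\ell$ satisfying A\ref{A2}, and there are matrices $H_w\succeq0$, such that $\nabla^2\ell(w)\preceq H_w$ and $\Gamma(H_w)\le18$ for all $w\in[-1,1]^d$, while
\[
\min_{C_{1/4}}\ell-\min_{[-1,1]^d}\ell\ge\log(1+d/8).
\]
\end{proposition}

\paragraph{Network layers}
Consider one layer with a $k\times n$ weight matrix $W$ and inputs $a_1,\dots,a_N$, with the other layers held fixed. The training loss is $N^{-1}\sum_j\Phi_j(Wa_j)$, where $\Phi_j$ comprises the later layers and the loss of sample $j$. Suppose that $\nabla^2\Phi_j\preceq\beta I$ on the relevant domain, for some $\beta\ge0$. This holds for smooth activations and smooth sample losses. Then A\ref{A1} holds with $H=\beta I_k\otimes\Sigma$, where $\Sigma=N^{-1}\sum_ja_ja_j^\top$. Since $\Gamma$ is additive over diagonal blocks, $\Gamma(H)=\beta k\,\Gamma(\Sigma)$. The resulting bound applies to the training loss itself, with no linearization. Logistic regression is the case $k=1$ and $\beta=1/4$.

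\section{Conclusion}

For losses whose Hessian is dominated by a fixed matrix $H$, the worst-case cost of interval constraints at any fixed tolerance equals $\Gamma(H)$ up to constant factors, and a polynomial-time algorithm attains it. As the tolerance is annealed, this cost grows at most like $\log(e/\epsilon)$, and this rate occurs.

Two questions remain. We do not know whether a method with the step cost of stochastic gradient descent can achieve the same bound. Also, Theorem~\ref{th:tree} shows that $\Lambda_\epsilon$ is necessary relative to $\Gamma(H)$. It does not show that efficient algorithms must lose this factor relative to $\Gap_\epsilon(H)$.

\begin{thebibliography}{99}
\bibitem[Bai et al.(2019)]{PQ} Y. Bai, Y.-X. Wang and E. Liberty. ProxQuant: Quantized neural networks via proximal operators. \emph{ICLR}, 2019.
\bibitem[Bansal(2010)]{Bansal} N. Bansal. Constructive algorithms for discrepancy minimization. \emph{FOCS}, 2010.
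\bibitem[Bansal and Nikolov(2026)]{BN} N. Bansal and A. Nikolov. Discrepancy theory: An algorithmic and geometric perspective. arXiv:2608.00140, 2026.
\bibitem[Charikar et al.(2011)]{CNN} M. Charikar, A. Newman and A. Nikolov. Tight hardness results for minimizing discrepancy. \emph{SODA}, 2011.
\bibitem[Chee et al.(2023)]{QuIP} J. Chee, Y. Cai, V. Kuleshov and C. De Sa. QuIP: 2-bit quantization of large language models with guarantees. \emph{NeurIPS}, 2023.
\bibitem[Chee et al.(2025)]{DiscQuant} J. Chee, A. Backurs, R. Heck, L. Zhang, J. Kulkarni, T. Rothvoss and S. Gopi. DiscQuant: A quantization method for neural networks inspired by discrepancy theory. arXiv:2501.06417, 2025.
\bibitem[Chewi et al.(2021)]{CGRT} S. Chewi, P. Gerber, P. Rigollet and P. Turner. Gaussian discrepancy: A probabilistic relaxation of vector balancing. arXiv:2109.08280, 2021.
\bibitem[Counathe et al.(2026)]{QUASAR} V. Counathe, B. Athiwaratkun, C. De Sa and T. Zhang. QUASAR: Lowering the loss floor of quantization-aware training with loss-aware reconstruction. arXiv:2608.13966, 2026.
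\bibitem[Courbariaux et al.(2015)]{BC} M. Courbariaux, Y. Bengio and J.-P. David. BinaryConnect: Training deep neural networks with binary weights during propagations. \emph{NeurIPS}, 2015.
\bibitem[Franks(2018)]{Franks} C. Franks. A simplified disproof of Beck's three permutations conjecture and an application to root-mean-squared discrepancy. arXiv:1811.01102, 2018.
\bibitem[Frantar et al.(2023)]{GPTQ} E. Frantar, S. Ashkboos, T. Hoefler and D. Alistarh. GPTQ: Accurate post-training quantization for generative pre-trained transformers. \emph{ICLR}, 2023.
\bibitem[Larsen(2017)]{Larsen} K. G. Larsen. Constructive discrepancy minimization with hereditary L2 guarantees. arXiv:1711.02860, 2017.
\bibitem[Leconte et al.(2023)]{LSM} L. Leconte, S. Schechtman and E. Moulines. ASkewSGD: An annealed interval-constrained optimisation method to train quantized neural networks. \emph{AISTATS}, 2023. arXiv:2211.03741.
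\bibitem[Li et al.(2026)]{LiMaCui} H. Li, J. Ma and Y. Cui. Understanding quantization-aware training: Gradients at quantized weights bias to the low-loss basin. arXiv:2606.09012, 2026.
\bibitem[Lov\'asz et al.(1986)]{LSV} L. Lov\'asz, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. \emph{European Journal of Combinatorics}, 7(2):151--160, 1986.
\bibitem[Lovett and Meka(2012)]{LM} S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. \emph{FOCS}, 2012.
\bibitem[Ma and Xiao(2025)]{MaXiao} J. Ma and L. Xiao. Quantization through piecewise-affine regularization: Optimization and statistical guarantees. arXiv:2508.11112, 2025.
\bibitem[Marcus et al.(2015)]{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. \emph{Annals of Mathematics}, 182(1):327--350, 2015.
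\bibitem[Muehlebach and Jordan(2022)]{MJ} M. Muehlebach and M. I. Jordan. On constraints in first-order optimization: A view from non-smooth dynamical systems. \emph{Journal of Machine Learning Research}, 23, 2022.
\bibitem[Nikolov and Talwar(2013)]{NT} A. Nikolov and K. Talwar. Approximating hereditary discrepancy via small width ellipsoids. arXiv:1311.6204, 2013.
\bibitem[Pesenti and Vladu(2022)]{PV} L. Pesenti and A. Vladu. Discrepancy minimization via regularization. arXiv:2211.05509, 2022.
\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:alg}}\label{sec:proofs}

\subsection{Preliminaries}

\textbf{Centered perturbations.} Assume A\ref{A1}. Let $\xi$ be random, with $\E\xi=0$ and $w+\xi\in[-1,1]^d$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\E\,\ell(w+\xi)\le\ell(w)+\tfrac12\E\,\xi^\top H\xi .
\end{equation}
In particular, let $\rho\le1$, and let $J$ be a set of coordinates with $|w_i|\le\rho$. Round them independently to $\pm\rho$, preserving their means. Since $H_{ii}\le\Gamma(H)$, the expected loss increases by at most
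\begin{equation}\label{eq:indep}
\tfrac12\,\Gamma(H)\sum_{i\in J}(\rho^2-w_i^2).
\end{equation}

\textbf{Duality.} Restricted to the indices $F\cup G$, the set $V_s(F,G)$ is compact and contains a strictly feasible diagonal matrix. Strong duality therefore holds, and the dual optimum is attained:
\begin{equation}\label{eq:dual}
\val_s(H;F,G)=\max\Big\{\sum_iy_i-s^2\sum_iq_i:\ q\ge0,\ \big(H+\diag q-\diag y\big)_{F\cup G}\succeq0\Big\},
\end{equation}
where $y$ is supported on $F$ and $q$ on $G$. If $G=\emptyset$, restricting to $S=\{i:y_i>0\}$ gives a pair $(S,D)$ admissible in \eqref{eq:Gamma}. Since $V_s(F,\emptyset)\subseteq V_s(F,G)$, we obtain
\begin{equation}\label{eq:trivial}
\val_s(H;F,G)\le\Gamma(H)\qquad\text{for all }F,G.
\end{equation}
Also, $A\preceq H$ implies $\val_s(A;F,G)\le\val_s(H;F,G)$.

\textbf{Partitions of vectors.} We use the following result.

\begin{theorem}[{\citealp[Corollary~1.5]{MSS}}]\label{th:MSS}
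Let $u_1,\dots,u_N$ be vectors with $\sum_iu_iu_i^\top=I$ and $\|u_i\|_2^2\le\alpha$ for all $i$. For every positive integer $k$, there is a partition of $[N]$ into $k$ sets, each of which, denoted $T$, satisfies
\[
\Big\|\sum_{i\in T}u_iu_i^\top\Big\|_{\rm op}\le\big(k^{-1/2}+\alpha^{1/2}\big)^2 .
\]
\end{theorem}

It converts separate inequalities, one per coordinate, into certificates of the form \eqref{eq:Gamma}.

\begin{lemma}\label{lm:paving}
Let $U\subseteq[d]$ and $D=\diag(D_i)_{i\in U}$, with all $D_i>0$. Suppose that for every $i\in U$ and $v\in\R^U$,
\begin{equation}\label{eq:single}
v^\top H_Uv+\sum_{j\in U\setminus\{i\}}D_jv_j^2\ge D_iv_i^2 .
\end{equation}
Then $\tr D\le150\,\Gamma(H)$.
\end{lemma}

\begin{proof}
Let $\tilde H=D^{-1/2}H_UD^{-1/2}$ and $P=(I+\tilde H)^{-1}$, so that $0\prec P\preceq I$. Condition \eqref{eq:single} says that $I+\tilde H\succeq2e_ie_i^\top$. Testing this with the vector $Pe_i$ gives $P_{ii}\ge2P_{ii}^2$, hence $P_{ii}\le1/2$.

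Let $u_i$ be the columns of $P^{1/2}$. Then $\|u_i\|_2^2\le1/2$ and $\sum_iu_iu_i^\top=P$. Complete this sum to $I$ with further vectors of squared norm at most $1/2$, by halving each term in the spectral decomposition of $I-P$. Theorem~\ref{th:MSS} with $k=25$ then partitions $U$ into $25$ sets $T$ with
\[
\|P_T\|_{\rm op}=\Big\|\sum_{i\in T}u_iu_i^\top\Big\|_{\rm op}\le\Big(\frac15+\frac1{\sqrt2}\Big)^2<\frac56 .
\]
We have $\tilde H\succeq\tilde H(I+\tilde H)^{-1}=I-P$. Hence $\tilde H_T\succeq I/6$, that is, $H_T\succeq D_T/6$. By \eqref{eq:Gamma}, $\tr D_T\le6\,\Gamma(H)$. Summing over the $25$ sets proves the lemma.
\end{proof}

\subsection{A proof of Theorem~\ref{th:main}}\label{sec:proof-main}

We need the following properties of Algorithm~\ref{alg:walk}. They hold whichever feasible matrices $X$ it selects, and they are proved in Appendix~\ref{sec:martingale}.

\begin{lemma}\label{lm:walk}
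Suppose that $m\ge96d/\delta^2$. Then the iterates form a martingale, and for every coordinate $i$:
\begin{enumerate}
\item[(a)] At all times, $|x_i|<1$ if $i\in F$, and $1-\delta\le|x_i|\le1+\delta$ if $i\notin F$.
\item[(b)] The probability that $i\in F$ at the end of epoch $n$ is at most $3^{-n}$.
\item[(c)] At each step of epoch $n$, $\Pp(i\notin G)\le5e^{-n}$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{pr:walk}
Let $f$ have an $M$-Lipschitz Hessian on $[-1-\delta,1+\delta]^d$, with $\nabla^2f\preceq H$ there for some $H\succeq0$. Run Algorithm~\ref{alg:walk} from $x^0$ with
\[
\tau=\frac{\zeta}{6n_*},\qquad m=\Big\lceil\max\Big\{\frac{96d}{\delta^2},\ 24\Big(\frac{n_*Md^3}{\zeta}\Big)^2\Big\}\Big\rceil .
\]
Then the final iterate $x$ satisfies
\[
\E f(x)\le f(x^0)+3\min\{n_*,\ 4\log(1/\delta)+47\}\,\Gamma(H)+\zeta .
\]
\end{proposition}

\begin{proof}
Consider a step of epoch $n$. Given the past, $\xi$ has mean zero and covariance $h^2X$. Moreover $\|\xi\|_2^2\le h^2d\tr X\le h^2d^2$. By Lemma~\ref{lm:walk}(a), the step stays in the domain of $f$. Taylor's formula and the choice of $X$ give
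\[
\E[f(x+\xi)-f(x)\mid\text{past}]
\le\frac{h^2}2\langle\nabla^2f(x),X\rangle+\frac{Mh^3d^3}6
\le\frac{h^2}2\big(\val_{s_n}(H;F,G)+\tau\big)+\frac{Mh^3d^3}6 .
\]

Take expectations, and apply Lemma~\ref{lm:key} to the unconditional law of $(F,G)$ at this step. By Lemma~\ref{lm:walk}(c) we may use $p=5e^{-n}$. We have $s_n^{-2}=768n^5/\delta^2$ and $n^5e^{-n/2}\le10^5e^{-5}$. Hence
\[
600\,\frac p{s_n^2}\le e^{22}\delta^{-2}e^{-n/2}.
\]
Write $A=e^{22}\delta^{-2}$. Using \eqref{eq:trivial} as well, and $mh^2=6$, the expected increase of $f$ during epoch $n$ is at most
\[
3\min\{1,Ae^{-n/2}\}\,\Gamma(H)+3\tau+Mhd^3 .
\]
The sum of $\min\{1,Ae^{-n/2}\}$ over $1\le n\le n_*$ is at most $n_*$. It is also at most
\[
2\log A+\frac1{1-e^{-1/2}}\le4\log(1/\delta)+47 .
\]
Finally, the choices of $\tau$ and $m$ give $n_*(3\tau+Mhd^3)\le\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
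Write $\Gamma=\Gamma(H)$.

\emph{Step 1: rescaling.} Let $\epsilon\in[d^{-2},1)$ and $a=(1-\sqrt\epsilon)^{1/2}$, so that $C_\epsilon=\{w:a\le|w_i|\le1\text{ for all }i\}$. Set
\[
\rho=\min\{(1+a)/2,\ 3a/2\},\qquad\delta=1-a/\rho .
\]
Then $\rho(1-\delta)=a$ and $\rho(1+\delta)=2\rho-a\le1$. If $a\le1/2$, then $\delta=1/3$. Otherwise $\delta=(1-a)/(1+a)=\sqrt\epsilon/(1+a)^2$. In both cases,
\begin{equation}\label{eq:rho}
\sqrt\epsilon/4\le\delta\le1/3,\qquad\rho^2\le\tfrac94(1-\sqrt\epsilon).
\end{equation}

We define a \emph{pass} with tolerance $\epsilon$ and $n_*$ epochs, started from $w$. Let $I=\{i:|w_i|<\rho\}$. The coordinates outside $I$ already satisfy their constraints, and we hold them fixed. On $I$ we run Algorithm~\ref{alg:walk} from $w_I/\rho$ with the loss $f(x)=\ell(\rho x,w_{I^c})$. We use the parameters of Proposition~\ref{pr:walk}, with accuracy $\zeta/2$, and multiply the result by $\rho$.

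The Hessian of $f$ is $M$-Lipschitz and dominated by $\rho^2H_I$, and $\Gamma(\rho^2H_I)\le\rho^2\Gamma$. By Lemma~\ref{lm:walk} and Proposition~\ref{pr:walk}, a pass has three properties. It preserves the mean. Every coordinate that is not still free at the end has absolute value in $[a,1]$. The expected loss increases by at most
\begin{equation}\label{eq:pass}
3\rho^2\min\{n_*,\ 4\log(1/\delta)+47\}\,\Gamma+\zeta/2 .
\end{equation}

\emph{Step 2: reaching $C_\epsilon$ when $\epsilon\ge d^{-2}$.} Run a pass with $n_*=\lceil\log d\rceil$. Then round the coordinates that are still free to $\pm\rho$, independently and preserving their means. The result lies in $C_\epsilon$. By Lemma~\ref{lm:walk}(b), the expected number of coordinates rounded in this way is at most $d\,3^{-n_*}\le1$. By \eqref{eq:indep}, this rounding costs at most $\rho^2\Gamma/2$. By \eqref{eq:rho}, the minimum in \eqref{eq:pass} is at most $K\Lambda_\epsilon$, and $\rho^2\le\frac94(1-\sqrt\epsilon)$. This proves \eqref{eq:main}, with $\zeta/2$ in place of $\zeta$.

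\emph{Step 3: exact quantization when $\epsilon<d^{-2}$.} Apply Step 2 with tolerance $d^{-2}$. Every coordinate then satisfies $1-w_i^2\le1/d$. Round all coordinates independently to $\pm1$, preserving their means. By \eqref{eq:indep}, this costs at most $\Gamma/2$. The output lies in $C_0\subseteq C_\epsilon$. Since $\Lambda_\epsilon=\Lambda_{d^{-2}}$ and $1-\sqrt\epsilon\ge1/2$, we obtain \eqref{eq:main}.

\emph{Step 4: quantizing most weights exactly when $d^{-2}\le\epsilon\le1/4$.} Before Step 2, run a pass with tolerance $d^{-2}$ and $n_*=\lceil\log(1/\epsilon)\rceil$. Then round the coordinates that are \emph{not} still free to $\pm1$, independently and preserving their means. By \eqref{eq:pass} and \eqref{eq:indep}, this costs at most $(3n_*+1/2)\Gamma+\zeta/2$. Here $n_*\le K\Lambda_\epsilon$ and $1-\sqrt\epsilon\ge1/2$.

By Lemma~\ref{lm:walk}(b), each coordinate now equals $\pm1$ with probability at least $1-3^{-n_*}\ge1-\epsilon$. Apply Step 2 conditionally on the resulting point. It does not move coordinates equal to $\pm1$, so both claims of the theorem hold.

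Every operation preserves the mean, so $\E\hat w=w$. There are at most two passes, and each has $n_*=O(\log d)$ and $\delta\ge1/(4d)$. The number of steps is therefore polynomial in $d$ and $M/\zeta$.
\end{proof}

\subsection{The martingale estimates and proof of Lemma~\ref{lm:key}}\label{sec:martingale}

\begin{proof}[Proof of Lemma~\ref{lm:walk}]
Row $i$ of $X^{1/2}$ has norm $\sqrt{X_{ii}}$. Conditionally on the past, we therefore have
\begin{equation}\label{eq:incr}
\E\xi_i=0,\quad\E\xi_i^2=h^2X_{ii},\quad|\xi_i|\le h\sqrt{dX_{ii}},\quad\E e^{\lambda\xi_i}\le e^{\lambda^2h^2X_{ii}/2}\quad(\lambda\in\R).
\end{equation}
In particular the iterates form a martingale. The assumption on $m$ gives $h\sqrt d\le\delta/4$.

(a) When $i$ leaves $F$, we have $1\le|x_i|\le1+\delta/4$. Afterwards it moves only while it belongs to $G$, and $z_i$ records this displacement within the current epoch. In epoch $n$, we have $|z_i|<b_n$ before each such move, and the move has size at most $h\sqrt d\,s_n\le b_n$. So $|z_i|\le2b_n$ throughout the epoch. The total displacement after settling is at most $\sum_n2b_n=\pi^2\delta/24<\delta/2$. This proves (a).

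(b) Condition on the start of an epoch at which $i\in F$. Let $\nu\le m$ be the number of steps of this epoch that begin with $i\in F$. During these steps $X_{ii}=1$, and after the last of them $|x_i|\le1+\delta/4$. Optional stopping gives
\[
h^2\,\E\nu\le(1+\delta/4)^2<2 .
\]
If $i$ is still free at the end of the epoch, then $\nu=m$. This has conditional probability at most $2/(mh^2)=1/3$. Iterating over the epochs proves (b).

(c) If $i\notin G$ at a step of epoch $n$, then either $i\in F$ or $|z_i|\ge b_n$. By (b), the first event has probability at most $3^{-(n-1)}\le e^{1-n}$. Within the epoch, $z_i$ is a martingale with at most $m$ increments. By \eqref{eq:incr}, each increment is conditionally sub-Gaussian with variance proxy $h^2s_n^2$. The Chernoff bound gives
\[
\Pp(|z_i|\ge b_n)\le2\exp\Big(-\frac{b_n^2}{2mh^2s_n^2}\Big)=2e^{-n}.
\]
Since $e+2<5$, this proves (c).
\end{proof}

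\begin{proof}[Proof of Lemma~\ref{lm:key}]
For each of the finitely many values of $(F,G)$, fix an optimal pair $(y,q)$ in \eqref{eq:dual}, and then replace $y$ by its positive part. We obtain nonnegative vectors $y$ and $q$, supported on $F$ and $G$ respectively, such that
\begin{equation}\label{eq:value}
\val_s(H;F,G)\le\sum_iy_i-s^2\sum_iq_i
\end{equation}
and
\begin{equation}\label{eq:cert}
v^\top Hv+\sum_jq_jv_j^2\ge\sum_jy_jv_j^2\qquad\text{for all $v$ supported on }W:=\{j:y_j>0\}\cup G .
\end{equation}

Let $N=\lceil s^2/(2p)\rceil$, so that $(N-1)p\le s^2/2\le1/2$. Take $N$ independent copies $(F^a,G^a,y^a,q^a,W^a)$, for $a\in[N]$. Say that copy $a$ \emph{owns} coordinate $i$ if
\[
y^a_i>0,\qquad\text{and for every }b\ne a:\quad i\in G^b\ \text{ and }\ q^b_i\le y^a_i .
\]
Since $y^a_i>0$ implies $i\notin G^a$, a coordinate has at most one owner. Let $U$ be the set of owned coordinates, and set $D_i=y^a_i$ when $a$ owns $i$.

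\medskip\noindent\emph{Claim 1. In every realization, $\sum_{i\in U}D_i\le150\,\Gamma(H)$.}

Let $a$ own $i$, and let $j\in U$. If $a$ also owns $j$, then $y^a_j>0$ and $q^a_j=0$. If another copy owns $j$, then $j\in G^a$ and $q^a_j\le D_j$. In both cases $j\in W^a$ and $q^a_j\le D_j$. Moreover $q^a_i=0$. For every $v$ supported on $U$, inequality \eqref{eq:cert} for copy $a$ therefore gives
\[
v^\top Hv+\sum_{j\in U\setminus\{i\}}D_jv_j^2\ \ge\ v^\top Hv+\sum_jq^a_jv_j^2\ \ge\ y^a_iv_i^2=D_iv_i^2 .
\]
This is \eqref{eq:single}, so Lemma~\ref{lm:paving} proves the claim.

\medskip\noindent\emph{Claim 2. We have $\E\sum_{i\in U}D_i\ge\frac N2\,\E\val_s(H;F,G)$.}

Condition on copy $a$, and suppose that $y^a_i>0$. By independence, a union bound and Markov's inequality, the probability that $a$ does not own $i$ is at most
\[
(N-1)\Big(p+\frac{\E q_i}{y^a_i}\Big).
\]
Multiply by $y^a_i$ and take expectations. Using $\Pp(y_i>0)\le\Pp(i\notin G)\le p$, we get
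\[
\E\big[y^a_i\,\mathbf 1\{a\text{ owns }i\}\big]
\ge\big(1-(N-1)p\big)\E y_i-(N-1)p\,\E q_i
\ge\tfrac12\big(\E y_i-s^2\,\E q_i\big).
\]
Summing over $a$ and $i$, and using \eqref{eq:value}, proves the claim.

\medskip
The two claims give $\E\val_s(H;F,G)\le300\,\Gamma(H)/N\le600\,p\,s^{-2}\,\Gamma(H)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{th:gap} and the corollaries}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
\emph{Lower bound.} Let $S$ and $D$ attain the maximum in \eqref{eq:Gamma}. Let $\bar w$ equal $0$ on $S$ and $1$ elsewhere. For $\lambda>0$, the convex quadratic
\[
\ell_\lambda(w)=\tfrac12(w-\bar w)^\top H(w-\bar w)+\lambda\sum_{i\notin S}(1-w_i)
\]
belongs to $\mathcal F(H)$. Its minimum over the cube is $0$, attained at $\bar w$.

Let $w^\lambda$ minimize $\ell_\lambda$ over $C_\epsilon$. Comparison with the all-ones vector shows that $\ell_\lambda(w^\lambda)$ is bounded as $\lambda\to\infty$. By compactness, a subsequence of $(w^\lambda)$ converges to some $w^\infty\in C_\epsilon$, with $w^\infty_i=1$ for $i\notin S$. Since $(w^\infty_i)^2\ge1-\sqrt\epsilon$ for all $i$,
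\[
\Gap_\epsilon(H)\ge\tfrac12(w^\infty_S)^\top H_Sw^\infty_S\ge\tfrac12\sum_{i\in S}D_{ii}(w^\infty_i)^2\ge\tfrac12(1-\sqrt\epsilon)\Gamma(H).
\]

\emph{Upper bound.} If $H=0$, independent rounding suffices by \eqref{eq:indep}. Otherwise, apply Theorem~\ref{th:main} to the loss $\frac12w^\top Hw$, with $M=0$ and $\zeta=(1-\sqrt\epsilon)\max_iH_{ii}\le(1-\sqrt\epsilon)\Gamma(H)$. Because $\E\hat w=w$,
\begin{equation}\label{eq:variance}
\tfrac12\E(\hat w-w)^\top H(\hat w-w)=\tfrac12\E\,\hat w^\top H\hat w-\tfrac12w^\top Hw\le K(1-\sqrt\epsilon)\Lambda_\epsilon\Gamma(H).
\end{equation}
By \eqref{eq:taylor}, the right-hand side bounds $\E\,\ell(\hat w)-\ell(w)$ for every $\ell\in\mathcal F(H)$. Choosing $w$ to minimize $\ell$ over the cube gives the upper bound in \eqref{eq:gap}. The last assertion follows from \eqref{eq:variance} and the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:anneal}]
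Apply \eqref{eq:main} conditionally at each stage, and add the bounds. We have
\[
\sum_{k=0}^n\Lambda_{\epsilon_k}\le\sum_{k=0}^n(1+2^k\log4)\le3\log(e/\epsilon_n).
\]
Since $\epsilon_0\ge d^{-2}$, the definition of $\bar n$ gives $\epsilon_n\ge d^{-4}$ for $n\le\bar n$. Hence $\log(e/\epsilon_n)\le4\Lambda_{\epsilon_n}$. The last stage uses Step 3 of the proof of Theorem~\ref{th:main}, so its output is binary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disc}]
Use \eqref{eq:variance} with $H=A^\top A$, $w=0$ and $\sqrt\epsilon=1-(1-\delta)^2\ge\delta$. Then $\Lambda_\epsilon\le1+2\log(1/\delta)\le K\log(1/\delta)$. For the second inequality, $D\preceq H_S$ implies $x^\top H_Sx\ge\tr D$ for every $x\in\{\pm1\}^S$.
\end{proof}

\section{Proofs of Section~\ref{sec:examples}}\label{sec:proofs-examples}

\subsection{The convex example}

\begin{proof}[Proof of Theorem~\ref{th:tree}]
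\emph{The bound on $\Gamma$.} Since $H^\circ\ne0$, we have $\Gamma(H^\circ)>0$. Let $0\preceq D\preceq H^\circ_S$ be diagonal. Coordinates outside $[d']$ have $D_{ii}=0$, so we may assume that $S\subseteq[d']$. If $|S|=1$, then $\tr D\le\sum_{j\le L}3^j/d'\le3/2$.

Suppose that $|S|\ge2$. For $i\in S$, let $j(i)\ge1$ be the smallest $j$ such that the block of $\mathcal B_j$ containing $i$ contains another element $i'$ of $S$. Testing with $v=e_i-e_{i'}$ gives
\[
D_{ii}\le v^\top H^\circ v=2\sum_{j<j(i)}\frac{3^j}{d'}\le\frac{3^{j(i)}}{d'} .
\]
Let $B_i$ be the block of $\mathcal B_{j(i)-1}$ containing $i$. It meets $S$ only in $i$. Any two blocks are nested or disjoint, so the sets $B_i$ are pairwise disjoint. Therefore $\tr D\le3\sum_i|B_i|/d'\le3$.

\emph{The bound on the loss.} Let $w\in C_\epsilon$. The term $j=0$ of $w^\top H^\circ w$ is at least $1-\sqrt\epsilon$. For every $i$, we have $1-|w_i|\le1-w_i^2\le\sqrt\epsilon$. If $3^j\sqrt\epsilon\le1/2$, the sum of $w$ over a block of $\mathcal B_j$ is thus within $1/2$ of an odd integer. The term of index $j$ is then at least $1/4$.

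Let $J$ be the number of indices $1\le j\le L$ with $3^j\sqrt\epsilon\le1/2$. We have shown that
\[
\ell^\circ(w)\ge\tfrac18(1-\sqrt\epsilon)(1+J).
\]
Moreover $1+J\ge\min\{\log_3d,\ \log_3(1/(2\sqrt\epsilon))\}$. It follows that
\[
\Lambda_\epsilon\le1+\log4+2(1+J)\log3\le5(1+J),
\]
which gives the stated bound. The last assertion follows by combining it with Theorem~\ref{th:gap}.
\end{proof}

\subsection{The non-convex example}

\begin{proof}[Proof of Proposition~\ref{pr:pointwise}]
Let $\phi(t)=\max\{\frac12-t^2,0\}^3$, and set
\[
\sigma(w)=1+\sum_i\phi(w_i),\qquad\ell(w)=-\log\sigma(w).
\]
The function $\phi''$ is Lipschitz and $\sigma\ge1$, so A\ref{A2} holds. We have $\ell=0$ on $C_{1/4}$ and $\ell(0)=-\log(1+d/8)$.

It remains to bound the curvature. Where $u=\frac12-t^2>0$, we have
\[
\phi'(t)^2=36\,t^2u\,\phi(t)\le3\phi(t),\qquad-\phi''(t)=6u(5u-2).
\]
The last expression is positive only for $u>2/5$, and there it is at most $6u^2\le15\phi(t)$. Where $u\le0$, the functions $\phi$, $\phi'$ and $\phi''$ vanish. Hence
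\[
\nabla^2\ell(w)=-\frac{\diag(\phi''(w_i))}{\sigma}+\frac{\nabla\sigma\nabla\sigma^\top}{\sigma^2}
\ \preceq\ H_w:=\frac{15\diag(\phi(w_i))}{\sigma}+\frac{\nabla\sigma\nabla\sigma^\top}{\sigma^2}.
\]
Finally, $\Gamma(H_w)\le\tr H_w\le15(\sigma-1)/\sigma+3(\sigma-1)/\sigma^2\le18$.
\end{proof}

\end{document}
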